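\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}

\title{Universal Sets for Heavy Attentions: A Short Proof Without Lewis Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an attention head with $n$ keys in $\R^d$, in which a query gives each key a score proportional to a non-negative function $f$ of their inner product. Kannan, Bhattacharyya, Kacham and Woodruff showed that one small ``universal set'' of keys accounts for every score of at least $\eps$, whatever the query. For $f(x)=|x|^p$ the set has at most $\max(d,d^{p/2})/\eps$ keys, and one of comparable size can be found in input sparsity time. For $p\neq2$, their proof depends on the existence and computation of Lewis weights. We give a proof that uses only H\"older's inequality and the trace of a projection. The idea is to rescale each key according to the largest value it can take, so that there is no fixed-point equation to solve. The size bound takes one paragraph, and it holds for every $f$ of growth at most $p$, including the Huber and Tukey functions. The analysis of the algorithm reduces to a recursion for a single number.
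\end{abstract}

\section{Introduction}
An attention layer takes $n\times d$ matrices $Q$ and $K$, whose rows are called queries and keys. Given a non-negative function $f$, the {\it score} that a query $q$ assigns to the key $K_j$ is
$$a_j(q)=\frac{f(\ip{K_j}{q})}{\sum_{\ell=1}^n f(\ip{K_\ell}{q})},$$
where $0/0$ is read as $0$. The attention matrix has entries $A_{i,j}=a_j(Q_i)$. Writing it down takes quadratic time, so one would like to locate its large entries directly. Fix $\eps\in(0,1]$, and call key $j$ {\it heavy} if $a_j(q)\geq\eps$ for some $q\in\R^d$. A set $U\subseteq[n]$ is {\it universal} if it contains every heavy key. Equivalently, $A_{i,j}\geq\eps$ implies $j\in U$, for all $Q$ and $i$.

\citet{KBKW24} construct universal sets from the $f$-sensitivities and their largest possible sum,
$$\sigma_j=\sup_{y\neq0}a_j(y),\qquad \Psi^f=\sup_K\sum_{j=1}^n\sigma_j .$$
A counting argument gives a universal set of size at most $\Psi^f/\eps$. Since $\Psi^f$ can be as large as $n$, the work lies in bounding it and in finding the set. For $f(x)=x^2$, ordinary leverage scores do both. For the other functions they consider, Kannan et al.\ quote results that rest on Lewis weights.

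The $\ell_p$ Lewis weights are the solution $w$ of a nonlinear system: $w_j$ must equal the $j$-th leverage score of the matrix with rows $w_\ell^{1/2-1/p}K_\ell$. Written out in full, the proof through these weights has four steps.
\begin{enumerate}
\item[(i)] The system has a solution. This is shown by maximizing a determinant and applying Lagrange multipliers, or by a contraction argument when $p<4$ \citep{Lewis78,CP15}.
\item[(ii)] A multiple of the solution dominates the sensitivities (see, e.g., \citealp{CWW19}).
\item[(iii)] The solution can be approximated quickly \citep{CP15}. For all $p>2$, the simplest convergence proof we know is that of \citet{Pad26}, who shows that an iteration contracts the KL divergence to the solution and then deduces coordinatewise bounds.
\item[(iv)] Functions such as Huber's and Tukey's are reduced to $|x|^p$ by randomly hashing the rows at many scales \citep{MMWY22}.
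\end{enumerate}
For $p>2$, an alternative to (i) and (iii) is to average the iterates and use a convex potential to show that the average is a one-sided approximate solution \citep{Lee16,JLS22}. This is enough for (ii) \citep{WY22}.

\subsection{Our Contributions}
In our proof, steps (i) and (iv) are absent, and step (iii) is replaced by a scalar recursion. What remains are two computations, each about as long as step (ii).

{\bf The Universal Set Theorem.} Let $p>0$ and $\Delta=\max(d,d^{p/2})$. We say that $f$ has {\it growth at most $p$} if $f(0)=0$ and
\begin{equation}\label{eq:growth}
f(tx)\geq\min(1,|t|^p)\,f(x)\qquad\text{for all } t,x\in\R .
\end{equation}
Inequality \eqref{eq:growth} holds whenever $f$ is even and, on $(0,\infty)$, $f(x)$ is non-decreasing while $f(x)/x^p$ is non-increasing. Thus $|x|^p$ has growth at most $p$, and the Huber and Tukey functions have growth at most $2$. The following statement contains the main theorem of \citet{KBKW24}, together with the size bounds and running times that accompany it.

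\begin{theorem}\label{thm:main}
Let $K$ be any $n\times d$ matrix.
\begin{enumerate}
\item For every non-negative $f$, there is a universal set of size at most $\Psi^f/\eps$.
\item For every $f$ of growth at most $p$, there is a universal set of size at most $\Delta/\eps$.
\item For $f(x)=|x|^p$ we have $\Psi^f\leq\Delta$. A universal set of size $O(\Delta/\eps)$ can be found deterministically in $O(nd^2\log\log n)$ time, or with high probability in $(\nnz(K)+\poly(d))\,\poly(\log n)$ time.
\end{enumerate}
\end{theorem}

Part 1 is the original counting argument: the set $\{j:\sigma_j\geq\eps\}$ is universal, and each of its members contributes at least $\eps$ to a sum that is at most $\Psi^f$.\footnote{The supremum defining $\sigma_j$ omits the zero query. That query produces a large score only if $f(0)>0$ and $n\leq1/\eps$. In that case $K=0$ shows that $\Psi^f\geq1$, and we take $U=[n]$.} We claim no simplification of this sentence, or of the case $f(x)=x^2$. The simplification is in the remaining cases of Parts 2 and 3, which we prove in Sections \ref{sec:2} and \ref{sec:3}. Part 2 does not use sensitivities at all. For the Huber and Tukey functions it gives $d/\eps$, where Kannan et al.\ state $O(d\log n/\eps)$.

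{\bf Finding the Set.} The algorithm maintains upper bounds on the sensitivities and repeatedly lowers their sum. Its update rules are known: up to scaling, they are those of \citet{CP15} for $p\leq2$ and of \citet{Lee16} for $p\geq2$. We observe that, started from the all-ones vector and scaled correctly, every iterate is a valid upper bound. Hence we never need the iterates to converge. The deterministic algorithm is analyzed from scratch. For the input sparsity running time we call a standard routine that approximates ordinary leverage scores, as \citet{CP15} do.

{\bf Related Arguments.} For $p\geq1$, the bound $\Psi^f\leq\Delta$ is a classical estimate for the $p$-summing constant of a $d$-dimensional normed space. For $p\geq2$, our derivation of it amounts to the usual H\"older proof of the inclusion theorem of \citet{Pietsch67}, combined with the value $\sqrt d$ of the $2$-summing constant \citep{GG71}. The companion computation for $p<2$ may well be known in that literature too. The inequalities in Lemma \ref{lem:key} are of the same kind as those in step (ii), and \citet[Lemmas 2.2 and 2.3]{WY23} use unweighted versions of them. The closest predecessors of Part 2 are the heavy coordinate theorem of \citet{CWW19} and the hashing argument of \citet{MMWY22}, in which a bound of order $\Delta/\eps$ is implicit. We have not seen the rescaling proof of Part 2, or our analysis of the iteration, elsewhere.

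{\bf Notation:} We write $B_j$ for the $j$-th row of a matrix $B$, and $\nnz(B)$ for its number of non-zero entries. Running times count real arithmetic operations, including powers, and treat $p$ as a constant.

\section{Counting Heavy Keys with Leverage Scores}\label{sec:2}
Let $B$ be an $m\times d$ matrix, and let $P$ be the orthogonal projection of $\R^m$ onto its column space. The {\it leverage scores} of $B$ are the diagonal entries $\tau_j=P_{jj}$. They are the squared row norms of an orthonormal basis of the column space, so Gram--Schmidt computes them in $O(md^2)$ time. We need only the following standard facts.

\begin{lemma}\label{lem:lev}
We have $\sum_j\tau_j\leq d$, and $\ip{B_j}{y}^2\leq\tau_j\sum_\ell\ip{B_\ell}{y}^2$ for every $j$ and every $y\in\R^d$.
\end{lemma}
\begin{proof}
The trace of $P$ is the rank of $B$. The vector $x=By$ satisfies $x=Px$, so $x_j^2=\ip{Pe_j}{x}^2\leq\|Pe_j\|_2^2\,\|x\|_2^2=\tau_j\|x\|_2^2$.
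\end{proof}

\begin{theorem}\label{thm:count}
If $f$ has growth at most $p$, then at most $\Delta/\eps$ keys are heavy.
\end{theorem}
\begin{proof}
Growth at most $p<2$ implies growth at most $2$, so assume $p\geq2$. Let $H$ be the set of heavy keys, and suppose $m=|H|\geq1$. For each $j\in H$, pick a query $q$ with $a_j(q)\geq\eps$. Since $f(0)=0$ we have $\ip{K_j}{q}\neq0$, and we put $y_j=q/\ip{K_j}{q}$. Then $\ip{K_j}{y_j}=1$, and \eqref{eq:growth} gives
\begin{equation}\label{eq:clip}
\sum_{\ell\in H}\min\bigl(1,|\ip{K_\ell}{y_j}|^p\bigr)\leq\sum_{\ell=1}^n\frac{f(\ip{K_\ell}{q})}{f(\ip{K_j}{q})}\leq\frac1\eps .
\end{equation}
Now divide each heavy key by the largest value it takes on these vectors:
$$B_\ell=\frac{K_\ell}{\max_{j\in H}|\ip{K_\ell}{y_j}|}\qquad(\ell\in H).$$
The denominator is at least $1$, so $|\ip{B_\ell}{y_j}|\leq\min(1,|\ip{K_\ell}{y_j}|)$. By \eqref{eq:clip} and H\"older's inequality,
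$$\sum_{\ell\in H}\ip{B_\ell}{y_j}^2\leq m^{1-2/p}\,\eps^{-2/p}\qquad\text{for every } j\in H.$$
On the other hand, each $\ell\in H$ has $\ip{B_\ell}{y_j}^2=1$ for some $j\in H$. By Lemma \ref{lem:lev}, all $m$ leverage scores of $B$ are therefore at least $m^{2/p-1}\eps^{2/p}$. Adding them up gives $(m\eps)^{2/p}\leq d$.
\end{proof}

Taking $U=H$ proves Part 2 of Theorem \ref{thm:main}.

\begin{remark}
For every positive $\eps$ below the $k$-th largest sensitivity, at least $k$ keys are heavy. That sensitivity is thus at most $\Delta/k$, and $\Psi^f\leq\Delta(1+\ln n)$. This recovers the bound of \citet{MMWY22} for the functions considered here, among them the Huber-type function $\min(x^2,\lambda|x|)$ and the Tukey function $\min(x^2,\lambda^2)$ for any threshold $\lambda>0$. Kannan et al.\ write these two functions with an extra factor $1/\lambda$ on $|x|>\lambda$. This changes each score, and hence our bounds, by at most the constant factor $\max(\lambda,1/\lambda)$.
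\end{remark}

{\bf The Generalized Attention Problem.} Kannan et al.\ also consider scores proportional to $\ip{\psi(Q_i)}{\phi(K_j)}^2$, for given maps $\psi,\phi\colon\R^d\to\R^D$. Let $B_j=\phi(K_j)$. By Lemma \ref{lem:lev}, no score of key $j$ exceeds $\tau_j$. So, as in their paper, $\{j:\tau_j\geq\eps\}$ is a universal set of size at most $D/\eps$ that can be computed deterministically.

\section{Finding a Universal Set for $f(x)=|x|^p$}\label{sec:3}
We now prove Part 3 of Theorem \ref{thm:main}, with explicit constants.

\begin{theorem}\label{thm:alg}
Let $f(x)=|x|^p$ with $p>0$. Then:
\begin{enumerate}
\item $\sum_j\sigma_j\leq\Delta$ for every $n\times d$ matrix $K$.
\item A deterministic algorithm finds a universal set of size at most $2\Delta/\eps$ in $O(nd^2\log\log n)$ time.
\item With probability $1-1/\poly(n)$, a randomized algorithm finds a universal set of size at most $4\Delta/\eps$ in $(\nnz(K)+\poly(d))\,\poly(\log n)$ time.
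\end{enumerate}
\end{theorem}

Zero keys have score $0$ and affect no other score, so we delete them. Then $0<\sigma_j\leq1$ for all $j$. All three claims come from one inequality.

\begin{lemma}\label{lem:key}
Suppose that $u_j\geq\sigma_j$ for all $j$, and let $T=\sum_ju_j$. Let $\tau_j$ be the leverage scores of the matrix with rows $B_j=u_j^{1/2-1/p}K_j$. Then
$$u_j^{1-2/p}\sigma_j^{2/p}\leq C\tau_j,\qquad\text{where } C=\begin{cases}1&\text{if } p\leq2,\\ T^{1-2/p}&\text{if } p\geq2.\end{cases}$$
\end{lemma}
\begin{proof}
Take any $y$ with $Ky\neq0$, and scale it so that the numbers $a_\ell=|\ip{K_\ell}{y}|^p$ sum to $1$. These are the scores of $y$, so $a_\ell\leq u_\ell$. We have
$$\sum_\ell\ip{B_\ell}{y}^2=\sum_\ell u_\ell^{1-2/p}a_\ell^{2/p}\leq C.$$
Indeed, for $p\leq2$ the $\ell$-th term is $a_\ell(a_\ell/u_\ell)^{2/p-1}\leq a_\ell$, and for $p\geq2$ this is H\"older's inequality. Lemma \ref{lem:lev} now gives $u_j^{1-2/p}a_j^{2/p}\leq C\tau_j$. Take the supremum over $y$.
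\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For the first claim, take $u=\sigma$. The lemma reads $\sigma_j\leq C\tau_j$, and summing gives $T\leq Cd$. That is, $T\leq d$ for $p\leq2$, and $T^{2/p}\leq d$ for $p\geq2$.

For the second claim, start from $u=(1,\ldots,1)$. In each round, compute $T$ and the $\tau_j$ of Lemma \ref{lem:key}, and replace $u$ by
$$u_j'=\begin{cases}u_j^{1-p/2}\,\tau_j^{p/2}&\text{if } p\leq2,\\[2pt] T^{1-2/p}\,\tau_j&\text{if } p\geq2.\end{cases}$$
If $u\geq\sigma$, then $u'\geq\sigma$. For $p\leq2$ this is the lemma solved for $\sigma_j$, and for $p\geq2$ it follows from the lemma and $\sigma_j\leq u_j^{1-2/p}\sigma_j^{2/p}$. Since $\sum_j\tau_j\leq d$, the new sum $T'$ is at most $T^{1-p/2}d^{p/2}$ in the first case, by H\"older's inequality, and at most $T^{1-2/p}d$ in the second. With $\gamma=\min(p/2,2/p)$, both bounds say that
$$T'/\Delta\leq(T/\Delta)^{1-\gamma}.$$
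Initially $T/\Delta\leq n$. After $r=\lceil\gamma^{-1}\ln\log_2(4n)\rceil$ rounds we therefore have $T/\Delta\leq n^{(1-\gamma)^r}\leq2$. Output $U=\{j:u_j\geq\eps\}$. This set is universal because $u\geq\sigma$, and $|U|\leq T/\eps\leq2\Delta/\eps$. Each round takes $O(nd^2)$ time.

For the third claim we use the following routine. For any constant $\beta>1$, given an $n\times d$ matrix $B$, one can compute in $(\nnz(B)+\poly(d))\,\poly(\log n)$ time numbers $\widetilde\tau_j$ such that, with probability $1-1/\poly(n)$, we have $\tau_j\leq\widetilde\tau_j\leq\beta\tau_j$ for all $j$. This is the leverage score algorithm of \citet{CW13}, which builds on \citet{DMMW12}, amplified by taking coordinatewise medians. Run the same iteration with $\widetilde\tau_j$ in place of $\tau_j$, using fresh randomness in each round. Overestimates preserve $u\geq\sigma$, and the recursion holds with $\beta d$ in place of $d$. If we choose $\beta$ so that $\max(\beta,\beta^{p/2})=2$, this replaces $\Delta$ by $2\Delta$. The running time follows because $\nnz(B)=\nnz(K)$ in each of the $r$ rounds.
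\end{proof}

{\bf Streaming and Distributed Algorithms.} A heavy key remains heavy when other keys are deleted, so we can use the buffering scheme of \citet{CDW18}. Let $m=\lfloor2\Delta/\eps\rfloor$. Store the keys as they arrive. Whenever $2m$ keys are stored, and again at the end of the stream, run the deterministic algorithm on the stored keys and keep only its output. Each run leaves at most $m$ keys and discards no key that is heavy in $K$. We obtain a universal set of size at most $m$ in one pass, in $O(nd^2\log\log(4m))$ time and $O(d\Delta/\eps)$ words of memory. The number of words depends neither on $n$ nor on a condition number. If the keys are split among servers, then for the same reason each server can send a universal set for its own keys, and a coordinator can run the algorithm on the union.

{\bf Evaluating the Heavy Attentions.} Given $U$, evaluating the large scores of a query $q$ requires only $|U|$ inner products and the denominator $Z(q)=\sum_\ell|\ip{K_\ell}{q}|^p$. For even $p$, the tensoring used by Kannan et al.\ gives it exactly: $Z(q)=\ip{\sum_\ell K_\ell^{\otimes p}}{q^{\otimes p}}$, and the sum is computed once. For general $p$, the final vector $u$ can be used for sensitivity sampling \citep{LS10}. If $j$ is drawn with probability $u_j/T$, then $(T/u_j)|\ip{K_j}{q}|^p$ has mean $Z(q)$ and lies in $[0,TZ(q)]$. Let $\eta\in(0,1)$. By the Chernoff bound, the average over $O(\Delta\eta^{-2}\log n)$ independent draws is $(1\pm\eta)Z(q)$ for all $n$ rows $q$ of a given $Q$, with probability $1-1/\poly(n)$.

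\begin{remark}
Kannan et al.\ also state a separate result, an $\ell_p$ subspace embedding of nearly optimal size that approximates $Z(q)$ for all $q\in\R^d$ at once. It plays no role in the universal set theorem, and we do not reprove it.
\end{remark}

\end{document}
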